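# How Many Alternatives Should an Annotator See? Minimax Policy Learning from Crowd Ratings and Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Human feedback usually comes from a crowd whose members use different scales and see different alternatives. Ji et al. (2023) compared ratings with preferences for one annotator with a monotone bias. They found no advantage for preferences under equal bias and left the case of a crowd open. We give a minimax answer for offline contextual bandits with an unknown sampling distribution. The deciding quantity is the number $k$ of alternatives that one annotator sees, and the feedback format is essentially irrelevant.

Let $C$ be the coverage coefficient of the optimal policy. Under regular biases, a crowd multiplies the sample complexity by $1+C/(k-1)$, up to logarithms. Thus isolated ratings are inconsistent, while isolated preferences give a root-$n$ rate. Under arbitrary monotone biases, pairs fail as well. For general policy classes we find the exact limiting minimax suboptimality, $\operatorname{sech}^2(L/\sqrt C)$, where $L\le k$ is an explicit function of $k$ and the sample size. In particular, order $\sqrt C$ alternatives per annotator are necessary regardless of the sample size, and are sufficient given enough annotators.

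## 1 Introduction

When a reward function is hard to write down, it is often learned from people. They may rate actions one at a time, or say which of two actions is better. Preferences have been very successful in practice, and one would like to know what statistical advantage they offer.

Ji et al. (2023) studied this question for an annotator who perceives the reward through an unknown increasing function. Their lower bounds for ratings concern one algorithm, LCB. When they gave the same bias to both kinds of feedback, the advantage of preferences disappeared. They suggested that preferences succeed because they are less biased, and asked what happens with a mixture of annotators.

A mixture brings a difficulty that one annotator does not: who judges an action can depend on the action. Users choose what they review, and deployed systems personalize what they show. A poor action can then look good for two reasons. Its judges may be lenient, or the people who would object to it may never see it.

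In this work, we determine the cost of both effects. Each of $n$ anonymous annotators sees $k$ actions from an unknown personal distribution, which gives the optimal action probability at least $1/C$.

We first consider regular biases, as in Ji et al., and find the minimax rate for every $k$ (Theorem 1). It is constant for $k=1$ and parametric for $k\ge2$. This separates single ratings from pairwise preferences for all algorithms, under identical bias.

We then assume only monotonicity and find the exact limiting risk (Theorem 2). Learning becomes possible at $k\asymp\sqrt C$. This is far below the $k\asymp C$ needed to ensure that a typical annotator sees the optimal action even once.

Finally, we show that the better of these two guarantees is nearly optimal at every intermediate level of regularity (Theorem 3). All three theorems hold for both formats. In this model, preferences help because they make one person look at more than one action.

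### 1.1 Related Works

**Ratings and preferences.** Shah et al. (2016) compare the two formats in parametric models, and Wang and Shah (2019) study arbitrary monotone miscalibration under random assignment. Zhu et al. (2023) analyze offline preference learning with a known link, and Kallus (2025) allows an unknown common link. Aiyer and Shao (2026) use moment matching to study repeated comparisons for ranking under heterogeneity.

Closest to our data model, Lee et al. (2026) consider several actions per context, with a known reward class and an additive context effect. They show that pairwise regression can succeed where pointwise regression fails. Our biases are nonlinear and tied to the sampling distribution, and we assume no reward class.

**Offline learning with unknown propensities.** Rashidinejad et al. (2021) give the tabular minimax rate without a crowd. The failure at $k=1$ is a form of Simpson's paradox and is related to Robins and Ritov (1997). Zeng et al. (2024) exploit pairs within a stratum to estimate homogeneous treatment effects. Lee and Weidner (2021) bound treatment effects using polynomials in an unknown propensity, an idea that our coverage certificates share.

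**Polynomial methods.** Chebyshev estimators and their dual moment-matching priors are taken from Wu and Yang (2019). Their exponent for support size estimation, determined up to constants, has the same form as ours when $k$ is large. The order of our effective degree $L$ appears in Vinayak et al. (2019), who also bound Bernstein coefficients of Chebyshev polynomials. We need these estimates with exact exponents and no loss polynomial in $k$. We also need hard priors for many competing actions that satisfy coverage exactly.

**Notation.** The letters $c,c'$ denote positive universal constants that may change between lines. Logarithms are natural. We write $T_\ell$ for the Chebyshev polynomial of degree $\ell$ and $\phi(x)=1/(1+e^{-x})$ for the logistic function.

## 2 Preliminaries

### 2.1 Contextual bandit

A bandit has $S$ states, $A$ actions, a state distribution $\rho$ and a reward $r(s,a)\in[0,1]$. For an optimal policy $\pi^\star$, define
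$$\operatorname{SubOpt}(\pi)=\mathbb E_{s\sim\rho}\big[r(s,\pi^\star(s))-r(s,\pi(s))\big].$$

### 2.2 Offline policy learning

The data are $n$ independent *sessions*. A session draws a state $s\sim\rho$ and, independently, an annotator $u$ from an arbitrary population. It then draws $k$ actions independently from $\mu(\cdot\mid s,u)$ and collects feedback on them. The learner sees the state, the actions and the feedback. It does not see $u$ or $\mu$.

**Assumption 1.** There is a deterministic optimal policy with $\mu(\pi^\star(s)\mid s,u)\ge1/C$ for all $s,u$. The learner knows $C$.

No other policy needs to be covered.

## 3 Crowd Feedback Models

Annotator $u$ perceives the reward $\bar h_u(r(s,a))$, where $\bar h_u$ is unknown. We consider two formats. In each, responses are independent given the state, the annotator and the actions.

- **Ratings.** Every sampled action $a$ gets a rating with mean $\bar h_u(r(s,a))$ and variance at most $1$.
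- **Preferences** ($k\ge2$). Positions $(1,2),(3,4),\dots$ are compared. Action $a$ beats $a'$ with probability $\phi\big(\bar h_u(r(s,a))-\bar h_u(r(s,a'))\big)$. This is the biased BTL model of Ji et al.

**Condition 1.** Each $\bar h_u:[0,1]\to[0,1]$ is strictly increasing with $\bar h_u(0)=0$, and $\mathbb E_u\bar h_u(r(s,a))=r(s,a)$.

Monotonicity leaves the scale of $r$ free. The last requirement fixes it as the crowd's average scale.

**Condition 2 ($\kappa$-sensitivity).** For all $u$ and $x\ge y$, we have $\bar h_u(x)-\bar h_u(y)\ge(x-y)/\kappa$. The value $\kappa=\infty$ imposes no restriction.

**Remark 1.** The regularity condition of Ji et al. implies Condition 2. For a bijection $\bar h$ of $[0,1]$ and $x\ge y$, it reads
$$\bar h^{-1}(x)-\bar h^{-1}(y)\le c_1\bar h^{-1}(x-y),\qquad \bar h(x)-\bar h(y)\le c_2\bar h(x-y).$$
Cutting $[0,1]$ into at most $2/z$ intervals of length at most $z$ gives $\bar h(z)\ge z/(2c_2)$. Hence $\bar h^{-1}(z)\le2c_2z$, and we may take $\kappa=2c_1c_2$.

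**Example of a Crowd.** Two actions have rewards $0.6$ and $0.4$. Half of the annotators are harsh and half are lenient.

| Annotator | Probability of seeing the better action | Rating of the better action | Rating of the worse action |
|---|---|---|---|
| Harsh | $3/4$ | uniform on $\{0.2,0.4,0.6\}$ | $0.2$ |
| Lenient | $1/4$ | $0.8$ | uniform on $\{0.4,0.6,0.8\}$ |

Interpolating the mean ratings linearly with $(0,0)$ and $(1,1)$ gives $\kappa=2$, and $C=4$. The noise is symmetric, and nobody ever rates the worse action higher. Yet all eight (action, rating) pairs have probability $1/8$. Single ratings therefore say nothing about which action is better.

We study two minimax values of $\mathbb E\operatorname{SubOpt}(\widehat\pi)$, both under Assumption 1 and Condition 1. The learner may output any policy.

- $\mathfrak R^{\rm tab}_\kappa$ is the tabular minimax risk over $\kappa$-sensitive crowds. Here we put $N=n/S$.
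- $\mathfrak R_d$ is the minimax risk when $\kappa=\infty$ and the learner is given a class $\Pi\ni\pi^\star$ of deterministic policies. We take the supremum over finite state spaces, finite action spaces and classes with $\log|\Pi|\le d$, where $d\ge1$. Here we put $N=n/d$.

Our algorithms read both formats in the same way. The *label* of a position is its rating, or the indicator that it won its comparison. For $k\ge4$, let $p=\lfloor k/4\rfloor$. Call the first $p$ odd positions the *left half* and the next $p$ odd positions the *right half*. For $k\in\{2,3\}$, let $p=1$ and take positions 1 and 2 as the halves. In all cases $p\ge k/7$.

## 4 Results for Sensitive Crowds

Define
$$V=\frac Ck\Big(1+\frac C{k-1}\Big),\qquad \Phi=\min\Big\{1,\ \sqrt{\frac VN}+\frac1N\Big\},$$
with $V=\infty$ when $k=1$.

**Theorem 1.** *Let $S\ge2$, $A\ge3$, $C\ge4$, $N\ge2$ and $2\le\kappa<\infty$. For either format,*
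$$c\,\Phi\ \le\ \mathfrak R^{\rm tab}_\kappa\ \le\ c'\kappa\log(AN)\,\Phi .$$

One unbiased annotator rating $nk$ independent samples gives the rate $\sqrt{SC/(nk)}$ (Rashidinejad et al., 2021). In the leading term, a crowd multiplies the required sample size by $1+C/(k-1)$.

The upper bound is attained by comparing actions only within sessions.

> **Algorithm 1: Within-session elimination.** At a state with $n_s$ sessions, set $\iota=\log(AN)$ and
> $$B=\max\{1,\lfloor p/C\rfloor\},\quad q=\mathbb P[\operatorname{Bin}(p,1/C)\ge B],\quad n_0=\frac{q^2n_s}8,\quad e_s=c\Big(\sqrt{\frac{\iota}{Bn_0}}+\frac\iota{n_0}\Big).$$
> 1. Call $a$ a *candidate* if, in at least $qn_s/2$ sessions, it occurs at least $B$ times in the left half.
> 2. For each pair $(a',a)$, take the sessions with at least $B$ copies of $a'$ on the right and at least $B$ copies of $a$ on the left. In each, average the first $B$ labels of $a'$ on the right and subtract the corresponding average for $a$ on the left.
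> 3. Say that $a'$ *beats* $a$ if there are at least $n_0$ such sessions and the median of means of these differences exceeds $e_s$.
> 4. Return an unbeaten candidate. If there is none, or if $n_0<c'\iota$, return any action.

Theorem 1 and the example give a separation under equal bias.

**Corollary 1.** *In the setting of Theorem 1, one rating per annotator has minimax risk at least $1/10$ for every $n$. One preference per annotator has minimax risk at most $c\kappa C\sqrt{S/n}\,\log(AN)$.*

## 5 Results for Arbitrary Monotone Crowds

Within-session comparisons remove leniency. They do not help when the annotators who see an action are nearly indifferent to its faults, while those who care never see it. Without Condition 2, the learner must establish that its chosen action is *available* to almost every annotator, using only $k$ draws from each.

### 5.1 The Exact Limiting Risk

For $x\in[0,1]$, let
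$$D(x)=\tfrac{1+x}2\log(1+x)+\tfrac{1-x}2\log(1-x)=\sup_{y\ge0}\{xy-\log\cosh y\}.$$
Define the *effective degree* $L$ and its normalized value $t$ by
$$L=\max\{x\in[0,k]:2kD(x/k)\le\log N\},\qquad t=L/\sqrt C .$$
Since $x^2/2\le D(x)\le x^2\log2$,
$$\min\Big\{k,\sqrt{k\log N/\log4}\Big\}\le L\le\min\big\{k,\sqrt{k\log N}\big\}.\tag{1}$$
Moreover, $L=k$ if $N\ge4^k$, and $L\sim\sqrt{k\log N}$ if $\log N=o(k)$.

**Theorem 2.** *Consider either format and any sequence of parameters with $C,d,N\to\infty$.*

*(a) If $t\to t_\infty\in[0,\infty]$, then*
$$\mathfrak R_d\longrightarrow\operatorname{sech}^2(t_\infty).$$

*(b) If $t\to\infty$ and $k=o(C\log N)$, then $\mathfrak R_d=\exp(-(2+o(1))t)$.*

**Corollary 2.** *Fix a target risk $\varepsilon\in(0,1)$, define $t_\varepsilon>0$ by $\operatorname{sech}^2t_\varepsilon=\varepsilon$, and let $C,d\to\infty$.*

- *The smallest $k$ for which the target is attainable with some sample size is $(1+o(1))\,t_\varepsilon\sqrt C$.*
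- *If $\sqrt C\ll k\ll C$, the number of annotators required is $n=d\exp\big((1+o(1))\,t_\varepsilon^2C/k\big)$.*

In particular, with one pairwise preference per annotator, the risk tends to $1$ however fast $n$ grows.

To describe the algorithm, let $P_g(x)=\mathbb E\,g(\operatorname{Bin}(k,x))$ for $g:\{0,\dots,k\}\to[-M,M]$. Call $g$ an *$(\varepsilon,x_0,M)$-certificate*, where $0<x_0\le1/C$, if
$$P_g\ge0\text{ on }[0,1],\qquad P_g\ge1\text{ on }[0,x_0],\qquad P_g\le\varepsilon\text{ on }[1/C,1].$$

> **Algorithm 2: Certify, then compare.** Take a certificate $g$ and set $b=c\sqrt{\log N/N}$.
> 1. Let $J_i(\pi)$ count the copies of $\pi(s_i)$ in session $i$. Keep the policies with $\frac1n\sum_ig(J_i(\pi))\le\varepsilon+Mb$.
> 2. Let $Z_i(\pi',\pi)$ be the first label of $\pi'(s_i)$ in the right half minus the first label of $\pi(s_i)$ in the left half. Set it to zero if either is absent. Let $\widehat W(\pi',\pi)$ be the median of means of these values.
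> 3. Return a kept policy minimizing $\max_{\pi'\in\Pi}\widehat W(\pi',\pi)$, or any policy if none is kept.

**Proof sketch.** With $k$ draws per annotator, we can estimate the crowd average of any bounded polynomial in $\mu(\pi(s)\mid s,u)$ of degree slightly below $L$. The best nonnegative polynomial of that degree equals $1$ at zero and is at most about $\operatorname{sech}^2t$ on $[1/C,1]$. This gives the certificate. Conversely, the data cannot distinguish priors whose moments agree to a degree slightly above $L$. We construct such priors for many actions at once, so that each wrong action is unavailable with probability about $\operatorname{sech}^2t$.

### 5.2 Comparison across Sensitivity Levels

The lower bound in Theorem 2 uses a large state space to obtain the exact constant. The next result shows that a crowd alone creates the same barrier with three actions. It also shows that no method substantially improves on the better of Algorithms 1 and 2.

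**Theorem 3.** *Fix $A\ge3$ and $\eta\in(0,1)$. Consider either format and any sequence with $C,N\to\infty$, $S\ge2$, $2\le k=o(C\log N)$ and $\kappa\in[2,\infty]$. Eventually,*
$$c\min\Big\{\frac{\kappa\Phi}{\log^5N},\ \operatorname{sech}^2\big((1+\eta)t\big)\Big\}\le\mathfrak R^{\rm tab}_\kappa\le c'\min\Big\{\kappa\Phi\log N,\ \operatorname{sech}^2\big((1-\eta)t\big)\Big\}.$$

For $k\ge\frac12C\log N$, Proposition 1 below with $g(j)=2\cdot\mathbf 1\{j=0\}$ and $x_0=1/(2k)$ gives risk $O(\sqrt{\log N/N})$ without Condition 2.

## 6 Conclusion

When annotators differ both in their scales and in what they see, preferences have a minimax advantage over single ratings even under identical bias. The advantage comes from grouping, and grouped ratings share it. Groups of two suffice for sensitive crowds, while arbitrary monotone crowds require groups of order $\sqrt C$.

Our results assume that $C$ is known, and Algorithm 2 enumerates the policy class. We have not determined the logarithmic factors in Theorems 1 and 3, or the exact exponent when $k\asymp C\log N$.

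## References

- Aiyer, S. and Shao, H. (2026). How many repeated pairwise comparisons are needed for ranking under heterogeneity? arXiv:2610.10795.
- Cover, T. and Thomas, J. (2006). *Elements of Information Theory*, 2nd edition. Wiley.
- DeVore, R. and Lorentz, G. (1993). *Constructive Approximation*. Springer.
- Ji, X., Wang, H., Chen, M., Zhao, T. and Wang, M. (2023). Provable benefits of policy learning from human preferences in contextual bandit problems. arXiv:2307.12975.
- Kallus, N. (2025). Semiparametric preference optimization: Your language model is secretly a single-index model. arXiv:2512.21917.
- Lee, J., Ha, M., Kim, S., Kim, Y., Lee, E., Shin, S. and Jun, K.-S. (2026). Pointwise or pairwise: When do pairwise losses help reward learning, provably? arXiv:2609.37209.
- Lee, S. and Weidner, M. (2021). Bounding treatment effects by pooling limited information across observations. arXiv:2111.05243.
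- Lugosi, G. and Mendelson, S. (2019). Mean estimation and regression under heavy-tailed distributions: A survey. *Foundations of Computational Mathematics*.
- Rashidinejad, P., Zhu, B., Ma, C., Jiao, J. and Russell, S. (2021). Bridging offline reinforcement learning and imitation learning: A tale of pessimism. *NeurIPS*.
- Robins, J. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*.
- Shah, N., Balakrishnan, S., Bradley, J., Parekh, A., Ramchandran, K. and Wainwright, M. (2016). Estimation from pairwise comparisons: Sharp minimax bounds with topology dependence. *JMLR*.
- Trefethen, L. N. (2013). *Approximation Theory and Approximation Practice*. SIAM.
- Vinayak, R. K., Kong, W., Valiant, G. and Kakade, S. (2019). Maximum likelihood estimation for learning populations of parameters. *ICML*.
- Wang, J. and Shah, N. (2019). Your 2 is my 1, your 3 is my 9: Handling arbitrary miscalibrations in ratings. *AAMAS*.
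- Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*.
- Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
- Zhu, B., Jordan, M. and Jiao, J. (2023). Principled reinforcement learning with human feedback from pairwise or $K$-wise comparisons. *ICML*.

## A Additional Notation

For a signed measure $\sigma$, write $\sigma^\pm$ for its positive and negative parts and $\|\sigma\|$ for its total variation norm.

We write $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. It is jointly convex, subadditive over products, and at most each of $2$, $\mathrm{KL}$ and $\chi^2$. Also $\mathrm{TV}\le H$.

Let $\Sigma_m=\{\mu\in\mathbb R_+^m:\sum_a\mu_a\le1\}$. A point of $\Sigma_m$ is a distribution on actions $0,1,\dots,m$, where action $0$ takes the remaining mass. For a signed measure $\nu$ on $\Sigma_m$, let $Q_k\nu$ be the corresponding mixture of the laws of the counts of $k$ draws. The counts are sufficient for the action sequence.

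Let $E_y$ be the ellipse $\{z\in\mathbb C:|z|+|1-z|=\cosh y\}$.

## B Supporting Lemmas

We use the following standard facts.

- **(F1)** Let $\delta\le1/2$. Given $n\ge c\log(1/\delta)$ i.i.d. samples of variance $v$, the median of $\lceil8\log(1/\delta)\rceil$ block means has error at most $c'\sqrt{v\log(1/\delta)/n}$ with probability $1-\delta$ (Lugosi and Mendelson, 2019).
- **(F2)** If $\deg P\le\ell$ and $|P|\le1$ on $[0,1]$, then $|P'|\le2\ell^2$ on $[0,1]$ and $|P|\le e^{\ell y}$ on $E_y$. These are the inequalities of Markov and Bernstein (DeVore and Lorentz, 1993, Chapter 4).
- **(F3)** If a polynomial $\sum_ia_iT_i(2z-1)$ has modulus at most $M$ on $E_y$, then $|a_i|\le2Me^{-iy}$ (Trefethen, 2013, Theorem 8.1).
- **(F4)** For $x=j/k\in(0,1)$, we have $\binom kjx^j(1-x)^{k-j}\ge(8kx(1-x))^{-1/2}$ (Cover and Thomas, 2006, Lemma 17.5.1).

**Lemma 1.** *Condition on $s,u$ and the actions in both halves. Suppose a right position holds $a'$ and a left position holds $a$. The difference of their labels has variance at most $2$ and mean*
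$$\Gamma_{s,u}(a',a)=\lambda\big[\bar h_u(r(s,a'))-\bar h_u(r(s,a))\big]$$
*for some $\lambda=\lambda(s,u,a',a)\in[1/6,1]$. Differences formed from disjoint positions are independent.*

*Proof.* This is immediate for ratings. For preferences with $k\ge4$, each position in the halves has its own independent opponent. The labels are therefore independent, and that of $a$ has mean $\mathbb E_{a''\sim\mu}\,\phi\big(\bar h_u(r(s,a))-\bar h_u(r(s,a''))\big)$. Now use $1/6\le\phi'\le1/4$ on $[-1,1]$. For $k\in\{2,3\}$, the difference is $\pm1$ with mean $\phi(x)-\phi(-x)$, where $x$ is the perceived gap. ∎

**Lemma 2.** *Split the states into $S'$ equally likely blocks, each with an independent uniform index in $\{1,\dots,m\}$. Suppose the law of a session in a block depends only on its index, and any two such laws have $H^2\le h$. Then any estimator recovers a given block's index with probability at most $1/m+\sqrt{hn/S'}$.*

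*Proof.* Sessions in other blocks are independent of this index. Given $n'$ sessions in the block, the $m$ product laws are within total variation $\sqrt{hn'}$ of each other. The success probability is thus at most $1/m+\sqrt{hn'}$. Apply Jensen's inequality. ∎

**Lemma 3.** *For $a\in(0,1)$ and $\ell\ge1$, there is a signed measure $\sigma_a$ on $[a,1]$ with $\int P\,d\sigma_a=P(0)$ whenever $\deg P\le\ell$, and*
$$\|\sigma_a\|=\tau_a:=T_\ell\Big(\frac{1+a}{1-a}\Big)=\cosh(2\ell\operatorname{artanh}\sqrt a),\qquad\int x\,d|\sigma_a|\le2\ell a\tau_a .$$

*Proof.* Interpolate at the extremal points $a=x_0<\dots<x_\ell=1$ of $T_\ell\big(\frac{1+a-2x}{1-a}\big)$, and evaluate at zero. By the barycentric formula (Trefethen, 2013, Theorem 5.2), the weight at $x_i$ is proportional to $(-1)^iw_i/x_i$, where $w_0=w_\ell=1/2$ and the other $w_i$ equal $1$.

The Chebyshev polynomial equals $(-1)^i$ at $x_i$, so integrating it gives $\|\sigma_a\|=\tau_a$. Finally, $\int x\,d|\sigma_a|=\tau_a\ell/\sum_i(w_i/x_i)$, and the sum is at least $1/(2a)$. ∎

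The next two lemmas show that $L$ is the degree that the data can resolve.

**Lemma 4.** *Let $\eta\in(0,1)$. If $\deg P\le(1-\eta)L$ and $|P|\le1$ on $[0,1]$, then $P=P_g$ for some $g$ with $\max|g|\le2\eta^{-1/2}N^{(1-\eta)/2}$.*

*Proof.* The Bernstein polynomials of degree $k$ form a basis, so $g$ exists. We have $g(0)=P(0)$ and $g(k)=P(1)$.

For $0<j<k$, put $x=j/k$, $v=kx(1-x)$ and $\chi=1-x+xe^{i\theta}$. By homogeneity,
$$\sum_{l=0}^kg(l)\binom klx^l(1-x)^{k-l}e^{il\theta}=\chi^kP(xe^{i\theta}/\chi).$$
The point $xe^{i\theta}/\chi$ lies on $E_y$ with $\cosh y=1/|\chi|$. By (F2), the right side has modulus at most
$$|\chi|^{\eta k}e^{(1-\eta)(Ly-k\log\cosh y)}\le|\chi|^{\eta k}e^{(1-\eta)kD(L/k)}\le|\chi|^{\eta k}N^{(1-\eta)/2}.$$
Since $|\chi|^2=1-4x(1-x)\sin^2(\theta/2)$, we have $|\chi|^{\eta k}\le e^{-2\eta v\theta^2/\pi^2}$ for $|\theta|\le\pi$. Its average over $\theta$ is at most $\sqrt{\pi/(8\eta v)}$. Extracting the $j$th Fourier coefficient and using (F4) gives $|g(j)|\le\sqrt{\pi/\eta}\,N^{(1-\eta)/2}$. ∎

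**Lemma 5.** *Let $\eta>0$ and $\ell=\lceil(1+\eta)L\rceil$. Let $\sigma$ be a signed measure on $[0,1]$ that annihilates all polynomials of degree at most $\ell$. Its image $\nu$ under any affine map $[0,1]\to\Sigma_m$ satisfies*
$$\|Q_k\nu\|_1\le\delta\|\sigma\|,\qquad\delta:=2kN^{-(1+\eta)/2}.$$

*Proof.* Write the map as $(1-x)\mu'+x\mu''$, and take a function of the counts bounded by $1$. Conditioning on how many draws come from $\mu''$ shows that its expectation is
$$F(x)=\sum_j\binom kjx^j(1-x)^{k-j}f_j,\qquad|f_j|\le1.$$
If $\ell\ge k$, then $\int F\,d\sigma=0$.

Otherwise, note that $|F|\le\cosh^ky$ on $E_y$. Apply (F3) to the coefficients of degree above $\ell$ and optimize over $y$. This gives $|\int F\,d\sigma|\le2ke^{-kD(\ell/k)}\|\sigma\|$. Here $L<k$, so convexity and $D(0)=0$ give $kD(\ell/k)\ge(1+\eta)kD(L/k)=\frac{1+\eta}2\log N$. ∎

**Lemma 6.** *Let $\nu_1,\nu_2$ be the images of priors $\nu_1',\nu_2'$ under $\mu\mapsto\alpha\mu$, where $0<\alpha\le1$. Then*
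$$H^2(Q_k\nu_1,Q_k\nu_2)\le H^2(Q_{k'}\nu_1',Q_{k'}\nu_2')+2\,\mathbb P[\operatorname{Bin}(k,\alpha)>k'].$$

*Proof.* Mark each position independently with probability $\alpha$. Fill marked positions from $\mu$ and the others with action $0$. Condition on the marks and use data processing whenever there are at most $k'$ of them. ∎

## C Proof of Theorem 1

### C.1 Upper bound

The case $k=1$ is trivial. For $k\ge2$, fix a state $s$, condition on $n_s$, and write $a^\star=\pi^\star(s)$. Suppose first that $n_0\ge c'\iota$.

Let $f(a)$ be the probability that $a$ occurs at least $B$ times on the left. For every annotator, $a^\star$ occurs at least $B$ times in a given half with probability at least $q$. The actions in the two halves are independent given the annotator. Hence $f(a^\star)\ge q$, and a session is used for the pair $(a^\star,a)$ with probability at least $qf(a)$.

By Chernoff bounds, the following hold with probability $1-O(1/N)$:

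- $a^\star$ is a candidate;
- every candidate $a$ has $f(a)\ge q/4$;
- for every $a$ with $f(a)\ge q/4$, at least $n_0$ sessions are used for $(a^\star,a)$.

Now fix a pair $(a',a)$ and condition on which sessions are used for it. The differences are i.i.d. with mean $W=\mathbb E[\Gamma_{s,u}(a',a)\mid\text{used}]$. All annotators give $\Gamma$ the same sign, and $|\Gamma|\le1$. The variance is therefore at most $2/B+|W|$.

Apply (F1) with $\delta=(AN)^{-2}$ and take a union bound. With probability $1-O(1/N)$, every pair with at least $n_0$ sessions has estimation error at most
$$c\sqrt{(2/B+|W|)\iota/n_0}\le|W|/2+e_s.$$
So $a^\star$ is unbeaten, and an unbeaten candidate $a$ has $W\le4e_s$ for the pair $(a^\star,a)$. Lemma 1 and Condition 2 then give $r(s,a^\star)-r(s,a)\le24\kappa e_s$.

If $p\ge C$, then $q\ge1/2$ and $B\ge p/(2C)$. If $p<C$, then $B=1$ and $q\ge p/(2C)$, and the first term of $e_s$ dominates. In both cases $Bq^2\ge c/V$, and the loss at $s$ is at most
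$$c\kappa\Big(\sqrt{\frac{V\iota}{n_s+1}}+\frac{\iota}{n_s+1}\Big).$$
When $n_0<c'\iota$, the expression in parentheses is bounded below by a constant, so the bound remains valid.

Finally, use $\mathbb E[1/(n_s+1)]\le1/(n\rho(s))$, Jensen's inequality and $\sum_s\sqrt{\rho(s)}\le\sqrt S$. The expected suboptimality is at most $c\kappa(\sqrt{V\iota/N}+\iota/N)$. ∎

### C.2 Lower bound

Let $\rho$ be uniform. At each state, an independent uniform index makes one of actions $1,2$ optimal and the other a *decoy*. Their rewards are $(1\pm\Delta)/2$, where $\Delta\le1/10$. All other actions have reward zero.

Let $u=\pm1$ be uniform. The function $\bar h_u$ is piecewise linear, fixes $0$ and $1$, and shifts both nonzero rewards by $u\beta$, where $0\le\beta\le2\Delta$. Its slopes lie in $[1/2,3/2]$.

Annotator $+1$ sees the optimal action with probability $1/C$ and the decoy with probability $3/C$. For annotator $-1$ these are reversed. The remaining mass goes to action $0$. Ratings are Bernoulli. Let $\psi$ be the identity for ratings and $\phi$ for preferences.

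The law of the actions does not depend on the index. Let $K\sim\operatorname{Bin}(k,4/C)$ count the nonzero actions in a session. Given $K=1$, the mean label of the optimal action minus that of the decoy is
$$\tfrac14\Big[\psi\big(\tfrac12+\beta+\tfrac\Delta2\big)-\psi\big(\tfrac12-\beta-\tfrac\Delta2\big)\Big]-\tfrac34\Big[\psi\big(\tfrac12+\beta-\tfrac\Delta2\big)-\psi\big(\tfrac12-\beta+\tfrac\Delta2\big)\Big].$$
This is positive at $\beta=\Delta/2$. It is negative at $\beta=2\Delta$, because $\max\psi'\le\frac32\min\psi'$ on $[0,1]$. Choose $\beta$ to make it zero. Sessions with $K\le1$ then have the same law under both indices.

For $K\ge2$, condition also on the vector $\mu$, whose law is the same under both indices. At most $K$ responses change their law. Each is Bernoulli with parameter bounded away from $0$ and $1$, and the parameter changes by $O(\Delta)$. The divergence per session is therefore
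$$\mathrm{KL}\le c\Delta^2\,\mathbb E[K\mathbf 1\{K\ge2\}]\le c\Delta^2\min\Big\{\frac{4k}C,\frac{16k(k-1)}{C^2}\Big\}\le\frac{c'\Delta^2}V.$$
Take $\Delta$ to be a small constant times $\min\{1,\sqrt{V/N}\}$. Lemma 2 gives risk at least $\Delta/4$.

For the term $1/N$, take $\Delta=1/10$ and give $S-1$ states mass $1/n$ each. Each is unobserved with probability at least $1/4$, so the risk is at least $(S-1)/(80n)$. ∎

## D Proof of Theorem 2

### D.1 Upper bound

**Proposition 1.** *Let $k\ge2$ and let $N$ exceed a universal constant. With an $(\varepsilon,x_0,M)$-certificate, Algorithm 2 satisfies*
$$\mathbb E\operatorname{SubOpt}(\widehat\pi)\le\varepsilon+c\sqrt{\frac{\log N}N}\Big(M+\frac1{\min\{1,kx_0\}^2}\Big).$$

*Proof.* Write $\mu_\pi=\mu(\pi(s)\mid s,u)$ and $q(x)=1-(1-x)^p\ge\min\{1,kx\}/14$. The statistic in step 1 has mean $\mathbb EP_g(\mu_\pi)$. By Lemma 1, $Z_i(\pi',\pi)$ has second moment at most $3$ and mean
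$$W(\pi',\pi)=\mathbb E\big[q(\mu_{\pi'})\,q(\mu_\pi)\,\Gamma_{s,u}(\pi'(s),\pi(s))\big].$$
Apply Hoeffding's inequality and (F1) with $\delta=1/(2N|\Pi|^2)$. With probability $1-1/N$, all statistics in step 1 are within $Mb$ of their means and all $\widehat W$ are within $b$ of $W$. We work on this event.

The policy $\pi^\star$ is kept. Every kept policy satisfies
$$\mathbb P[\mu_\pi\le x_0]\le\mathbb EP_g(\mu_\pi)\le\varepsilon+2Mb.$$
Monotonicity gives $W(\pi',\pi^\star)\le0$ for all $\pi'$. Step 3 therefore ensures $W(\pi^\star,\widehat\pi)\le2b$.

Let $\Delta(s,u)\in[0,1]$ be the perceived gap between $\pi^\star(s)$ and $\widehat\pi(s)$. By Condition 1 and Lemma 1,
$$\operatorname{SubOpt}(\widehat\pi)=\mathbb E_{s,u}\Delta\le\mathbb P[\mu_{\widehat\pi}\le x_0]+\frac{6W(\pi^\star,\widehat\pi)}{q(x_0)^2}.$$
The failure event adds at most $1/N$. ∎

If $t\to0$, the upper bound in Theorem 2 is trivial. Suppose that $t$ is bounded below. Fix $\eta\in(0,1/2)$, let $\ell=\lfloor(1-\eta)L\rfloor$, and define
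$$P(x)=\frac{1+T_\ell\big(\frac{C+1-2Cx}{C-1}\big)}{1+T_\ell\big(\frac{C+1}{C-1}\big)}.$$
Then $P(0)=1$ and $0\le P\le1$ on $[0,1]$. On $[1/C,1]$,
$$P\le\operatorname{sech}^2(\ell\operatorname{artanh}C^{-1/2})\le\operatorname{sech}^2(\ell/\sqrt C).$$
Applying (F2) to $2P-1$ shows that $P\ge1-\eta$ on $[0,x_0]$, where $x_0=\min\{\eta/\ell^2,1/C\}$. By (1), $kx_0\ge\min\{\eta,t^2\}/\log N$.

Lemma 4 turns $P/(1-\eta)$ into a certificate with $M\le4\eta^{-1/2}N^{(1-\eta)/2}$. Proposition 1 gives
$$\mathfrak R_d\le\frac{\operatorname{sech}^2\big((1-\eta)t-o(1)\big)}{1-\eta}+N^{-\eta/2+o(1)}.\tag{2}$$
This bound does not require $d\to\infty$. If $k=o(C\log N)$, then $t=o(\log N)$ by (1), so the second term is negligible relative to the first. Letting $\eta\downarrow0$ proves the upper bounds in (a) and (b).

### D.2 Hard priors

**Proposition 2.** *Suppose $C,N\to\infty$, $k=o(C\log N)$ and $t\to t_\infty\in[0,\infty]$. Fix $\eta\in(0,1)$ and $m\ge2$, with $m=2$ if $t_\infty=\infty$. There are priors $\nu_1,\dots,\nu_m$ on $\Sigma_m$ such that:*

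1. *under $\nu_j$, almost surely $\mu_j\ge1/C$ and $k\sum_{a=1}^m\mu_a\le2\log^2N$;*
2. *$\nu_j(\mu_a=0)\ge(1-o(1))\operatorname{sech}^2((1+\eta)^2t)$ for all $a\in\{1,\dots,m\}\setminus\{j\}$;*
3. *$H^2(Q_k\nu_i,Q_k\nu_j)=o(1/N)$ for all $i,j$.*

*Proof.* **Step 1: reduction to $k\le2\log^2N$.** If $k$ is larger, put
$$\alpha=\frac{\log^2N}{k},\qquad k'=\lceil\log^2N+\log^{7/4}N\rceil,\qquad C'=\alpha C.$$
Then $C'\to\infty$ and $k'/C'\sim k/C$. Both $k$ and $k'$ are much larger than $\log N$, so the corresponding values of $t$ are asymptotically equal. A Chernoff bound gives $\mathbb P[\operatorname{Bin}(k,\alpha)>k']\le\exp(-\frac13\log^{3/2}N)$.

By Lemma 6, it suffices to construct priors for $(k',C')$ with a smaller $\eta$ and scale them by $\alpha$. So assume $k\le2\log^2N$.

Take $\ell$ and $\delta$ from Lemma 5, and let $\mathcal K=\{\mu\in\Sigma_m:\mu_a\ge1/C\text{ for all }a\ge1\}$. In Step 2 we build signed measures $\omega_j+\zeta_j$ with a common total mass, equal to $0$ or $1$. Here $\omega_j\ge0$ is supported on $\{\mu_j\ge1/C\}$, $\zeta_j$ is supported on $\mathcal K$, and for some $\tau\ge1$,
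$$\|Q_k(\omega_i+\zeta_i)-Q_k(\omega_j+\zeta_j)\|_1\le5\tau\delta.\tag{3}$$

**Step 2a: $t_\infty<\infty$.** Let $a=(1+\eta)/C$. Using Lemma 3, define
$$\xi_1=\frac{2\sigma_a^+}{1+\tau_a},\qquad\xi_0=\frac{2(\delta_0+\sigma_a^-)}{1+\tau_a},$$
where $\delta_0$ is the unit mass at zero. These are probability measures with the same first $\ell$ moments. The mean of $\xi_0$ is at most $4\ell a=o(1)$, and
$$\xi_0(\{0\})=\frac2{1+\tau_a}\longrightarrow\operatorname{sech}^2\big((1+\eta)^{3/2}t_\infty\big).$$

For index $j$, draw $x_j\sim\xi_1$ and $x_i\sim\xi_0$ for $i\ne j$, independently. Let $\widetilde\nu_j$ be the law of the vector
$$\mu_i=x_i\prod_{i'<i}(1-x_{i'}),\qquad i=1,\dots,m.$$
This map takes $[0,1]^m$ into $\Sigma_m$ and is affine in each coordinate separately. Changing two coordinate laws in turn and applying Lemma 5 gives $\|Q_k\widetilde\nu_i-Q_k\widetilde\nu_j\|_1\le4\delta$.

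The event $\mu_j<1/C$ requires $\sum_{i<j}x_i>\eta/(1+\eta)$. By Markov's inequality it has $\widetilde\nu_j$-probability $o(1)$. Let $\omega_j$ be the restriction of $\widetilde\nu_j$ to its complement.

Replace each removed atom, located at $\mu$, by its mass times the image of $\sigma_{m/C}$ under
$$x\mapsto(1-x)\mu+x(1/m,\dots,1/m).$$
Let $\zeta_j$ be the sum of these replacements. It is supported on $\mathcal K$ and restores the removed mass. Since $\tau_{m/C}=O(1)$, we have $\|\zeta_j\|=o(1)$. By Lemma 5 applied to $\sigma_{m/C}-\delta_0$, the replacement changes $Q_k\widetilde\nu_j$ by $o(\delta)$. Thus (3) holds with $\tau=1$.

**Step 2b: $t_\infty=\infty$.** Let $\omega_1$ be the unit mass at $(1/C,0)$. Let $\zeta_1$ be minus the image of $\sigma_{1/(C-1)}$ under $x\mapsto(1/C,\ x(1-1/C))$. Define $\omega_2,\zeta_2$ by swapping coordinates. The total masses are zero, and Lemma 5 gives (3) with
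$$\tau=\|\zeta_j\|=\tau_{1/(C-1)}\le\exp\big((2+o(1))(1+\eta)t\big).$$

**Step 3: positivity and Hellinger distance.** Let $\upsilon$ be the law of $(1-m/C)X+(1/C,\dots,1/C)$, where $X$ is uniform on $\Sigma_m$. It is supported on $\mathcal K$.

The uniform prior makes all count vectors equally likely. Each action's probability under the transformed vector is at least $1-m/C$ times its probability under $X$. Hence $Q_k\upsilon$ gives every count vector probability at least
$$w=(1-m/C)^k\Big/\binom{k+m}m=N^{-o(1)}.$$

Put $\beta=\tau N^{-\eta/4}$ and
$$\nu_j=\frac1Z\Big(\omega_j+\zeta_j+\sum_i|\zeta_i|+\beta\upsilon\Big).$$
The measure in parentheses is nonnegative. Its mass $Z$ does not depend on $j$, and $\beta\le Z\le1+\sum_i\|\zeta_i\|+\beta$. Property 1 is now clear.

By (3),
$$H^2(Q_k\nu_i,Q_k\nu_j)\le\frac{(5\tau\delta/Z)^2}{\beta w/Z}\le\frac{25\tau^2\delta^2}{\beta^2w}=N^{-1-\eta/2+o(1)}.$$
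This proves property 3.

In Step 2a, $Z=1+o(1)$ and $\omega_j(\mu_i=0)\ge\xi_0(\{0\})-o(1)$ for $i\ne j$. In Step 2b, $\nu_j(\mu_i=0)\ge1/Z\ge1/(4\tau)$. Both imply property 2. ∎

### D.3 Lower bound

Part (a) needs no lower bound when $t_\infty=\infty$. When $t_\infty<\infty$, (1) implies $k=o(C\log N)$. So Proposition 2 applies in all remaining cases. Let $\epsilon$ be the bound in its property 2.

Use $S'=\lfloor d/\log m\rfloor$ equal blocks of states, a uniform $\rho$, and actions $0,\dots,m$. Let $\Pi$ contain the $m^{S'}$ policies that play one nonzero action throughout each block. Give each block an independent uniform index $j$. At each of its states, independently draw $\mu(\cdot\mid s)\sim\nu_j$ and set
$$r(s,a)=\mathbf 1\{a\ne0,\ \mu(a\mid s)>0\}.$$
Use an unbiased annotator and noiseless ratings. The policy that plays each block's index is optimal, lies in $\Pi$, and satisfies Assumption 1.

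Keep $n$ fixed and let the block size tend to infinity. With probability tending to one, the $n$ observed states and an independent test state are all distinct. We may therefore treat their vectors $\mu$ as independent given the indices.

Every sampled nonzero action has reward $1$. Hence, in either format, the feedback carries no information beyond the actions. By property 3 and Lemma 2, the learner plays the correct index at the test state with probability at most $1/m+o(1)$. Every other action has expected loss at least $\epsilon$ there. Thus
$$\mathfrak R_d\ge(1-1/m-o(1))\operatorname{sech}^2\big((1+\eta)^2t\big).$$
For (a), let $m\to\infty$ and $\eta\downarrow0$. For (b), take $m=2$ and let $\eta\downarrow0$. ∎

## E Proof of Theorem 3

Passing to subsequences, we may assume that $t$ converges in $[0,\infty]$ and that one of the two cases below holds throughout.

The upper bound follows from Theorem 1 and from (2), applied with $d=S\log A$ and a smaller $\eta$. Dividing $N$ by the constant $\log A$ changes $L$ by a factor $1+o(1)$, by convexity of $D$.

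**Priors.** For the lower bound we use $m=2$.

- *Case 1: $k>C/\log^2N$.* Take the priors of Proposition 2, with $\eta/3$ in place of $\eta$.
- *Case 2: $k\le C/\log^2N$.* Apply Proposition 2 with $k'=\lceil\log N\rceil$ and $C'=\log^2N$, for which the value of $t$ is at most $1+o(1)$. Scale these priors by $\alpha=\log^2N/C$. Since $k\alpha\le1$, we have $\mathbb P[\operatorname{Bin}(k,\alpha)>k']\le1/k'!=o(1/N)$. By Lemma 6, property 3 is preserved.

Average the first prior with the coordinate swap of the second, and call the result $\nu$. By convexity, $\nu$ and its swap still satisfy property 3. Put $\epsilon=\nu(\mu_2=0)$. In both cases $\epsilon\ge c\operatorname{sech}^2((1+\eta)t)$, and in Case 2 we have $\epsilon\ge c$.

**The crowd.** Let $\rho$ be uniform. At each state, an independent uniform index makes one of actions $1,2$ optimal and the other a decoy.

An annotator is a vector $u\sim\nu$, whose coordinates are the probabilities of seeing the optimal action and the decoy. Call $u$ *blind* if its second coordinate is zero. Set
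$$\gamma=\Phi/\log^5N,\qquad G=\min\{1/8,\ (\kappa-1)\gamma/\epsilon\}\ge\gamma.$$
For a number $\gamma'\in[0,1/8]$ chosen below, define the perceived rewards as follows.

| Annotator | Optimal action | Decoy | Other actions |
|---|---|---|---|
| Not blind | $\frac12+\gamma$ | $\frac12$ | $0$ |
| Blind | $\frac12-\gamma'$ | $\frac12-\gamma'-G$ | $0$ |

Let $r$ be their crowd average. The true gap $\Delta=(1-\epsilon)\gamma+\epsilon G$ satisfies
$$\min\{\epsilon/8,\ \kappa\gamma/2\}\le\Delta\le\kappa\gamma.$$
Define $\bar h_u$ by linear interpolation through these values, $(0,0)$ and $(1,1)$. Its middle slope is at least $\gamma/\Delta\ge1/\kappa$, and its outer slopes are at least $1/2$. So Conditions 1 and 2 hold. Ratings are Bernoulli.

**Information in the feedback.** Consider a reference experiment with the same actions, in which every sampled nonzero action is perceived as $1/2$. Its feedback adds no information about the index, so its two session laws have $H^2=o(1/N)$. We show that each true session law has divergence $o(1/N)$ from its reference. The value $G$ never affects the data, because blind annotators never see the decoy.

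In Case 1, take $\gamma'=0$. A session contains at most $2\log^2N$ nonzero actions in expectation, and $\Phi\le3N^{-1/2}\log^2N$. Hence $\mathrm{KL}\le c\gamma^2\log^2N=o(1/N)$.

In Case 2, reveal the marks from the proof of Lemma 6, which can only increase the divergence. Let $K\sim\operatorname{Bin}(k,\alpha)$ be their number.

Suppose $K=1$ and the marked action is optimal. Before scaling, the probability of that action lies in $[1/C',1]$. The posterior probability $\theta$ that the annotator is blind is therefore at least $\epsilon/C'$. With $\psi$ as in Section C.2, the intermediate value theorem gives $\gamma'\in[0,2\gamma/\theta]$ such that
$$\theta\,\psi(\tfrac12-\gamma')+(1-\theta)\,\psi(\tfrac12+\gamma)=\psi(\tfrac12).$$
In particular, $\gamma'\le c\gamma\log^2N=o(1)$.

With this choice, sessions with $K\le1$ have exactly the reference law. The remaining sessions contribute
$$\mathrm{KL}\le c\gamma^2\log^4N\cdot\mathbb E[K(K-1)]\le c\gamma^2\frac{k^2}{C^2}\log^8N\le\frac{c'}{N\log^2N},$$
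where we used $\Phi\le cC/(k\sqrt N)$.

In both cases, the triangle inequality for $H$ shows that the two true session laws have $H^2=o(1/N)$. Every nonoptimal action loses at least $\Delta$, so Lemma 2 gives
$$\mathfrak R^{\rm tab}_\kappa\ge(\tfrac12-o(1))\Delta\ge c\min\Big\{\frac{\kappa\Phi}{\log^5N},\ \operatorname{sech}^2\big((1+\eta)t\big)\Big\}.\qquad∎$$
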